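\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ga}{g_{\mathrm{aut}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\title[Growth-maximizing networks]{Growth-maximizing networks in the AK model with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
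We consider the AK growth model on a weighted undirected network, with isoelastic utility and non-negative capital at every location, and we ask which network makes the optimal path grow fastest. The known explicit solution never grows faster than the best location in isolation. We show that binding state constraints break this bound, and we compute the supremum of the balanced growth rates over all networks, with or without a cap on consumption inequality. If a most productive location has the smallest welfare weight (for instance, if the weights are equal), the same number bounds every optimal path that respects the cap, convergent or not. It is then the value of the design problem for each strictly positive endowment in which that location holds more than the average. When the cap is finite or risk aversion is below one, the value is attained, and only by hub networks with explicit spoke weights. Finally, for identical locations, we determine the long run of the constrained problem on complete graphs with equal links, and we show that on a regular graph with equal, weak links a sharp bound on balanced growth is reached exactly when the graph has a perfect code.
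\end{abstract}

\maketitle

\noindent\emph{Key words}: State constraints; Spatial AK model; Network design; Balanced growth; Perfect codes.

\smallskip
\noindent\emph{AMS 2020}: 49K15, 91B62, 93C15, 05C69.

\tableofcontents

\section{Introduction}

\subsection{Motivation of the paper}
Spatial AK models were introduced to understand how geography affects endogenous growth. Capital is produced with a linear technology and diffuses in space, while a planner with discount rate $\rho$ and risk aversion $\gamma$ chooses consumption at each location. Space is a continuum in \cite{BCF,BFFG,CFG} and a weighted graph in the paper by Calvia, Gozzi, Leocata, Papayiannis, Xepapadeas, and Yannacopoulos \cite{C}. The explicit solutions in these works come from an auxiliary problem, in which only a weighted average of capital has to remain positive. They grow at the rate $(\lambda_0-\rho)/\gamma$, where $\lambda_0$ is the principal eigenvalue of the diffusion-production operator. Since $\lambda_0$ is at most the highest productivity $A_{\max}$, this rate never exceeds
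\[
\ga:=\frac{A_{\max}-\rho}{\gamma},
\]
the growth rate of the best location in autarky.

The authors of \cite{C} ask how the graph should be chosen in order to maximize growth. They prove that $\lambda_0$ decreases in each link weight \cite[Proposition~5.13]{C}, which points towards weak links. However, the explicit solution is admissible for all endowments only if every pair of locations is joined by a sufficiently strong link \cite[Theorem~5.7]{C}. Their question thus leads to the regime where the state constraints bind, which they leave open \cite[Remark~5.10]{C}. The same obstacle is present on the circle, where Ricci \cite{R} showed that the auxiliary solution can leave the positive cone. A different design problem, the choice of consumption sites on a given network, is studied by Fabbri, Faggian, and Freni \cite{FFF}.

Here we maximize, over all networks, the growth rate of the optimal path of the constrained problem.

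\subsection{Main contributions of the paper}
The answer is easiest to state for $n$ locations with equal welfare weights and arbitrary productivities. Let $\theta\in(1,+\infty]$ be a cap on the long-run ratio between the highest and the lowest consumption level, with $\theta=+\infty$ meaning no cap. The supremum of the growth rate over networks and endowments is
\[
g^\star=\frac{A_{\max}-\beta\rho}{1-\beta(1-\gamma)}>\ga,
\qquad
\beta=\inf_{1/\theta<y\le 1}\frac{1+(n-1)y}{1+(n-1)y^{1-\gamma}}.
\]
For general weights $g^\star$ is defined in \eqref{eq:gstar}. Our results are the following.
\begin{enumerate}
\item For arbitrary productivities and weights, $g^\star$ is the supremum of the balanced growth rates compatible with the cap. This remains true if links can be built only along a prescribed connected graph (Theorem~\ref{th:main}-(i)).
\item If a most productive location has the smallest welfare weight, then $g^\star$ bounds all optimal paths compatible with the cap, with no convergence assumption. It is also the supremum over networks for each fixed strictly positive endowment in which that location holds more than the average (Theorem~\ref{th:main}-(ii)).
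\item If $\gamma<1$ or $\theta<+\infty$, the suprema over all networks in (i) and (ii) are attained. Every maximizer has a hub joined to all other locations by links with explicit weights (Theorem~\ref{th:main}-(iii)).
\item For identical locations on a complete graph with equal links, we treat the whole range of link weights not covered by \cite{C}. From every non-uniform, strictly positive endowment, the initially richest locations own all the capital after a finite time, and the growth rate exceeds $\ga$ (Theorem~\ref{th:complete}).
\item For identical locations joined by equal, weak links, we give a sharp bound on balanced growth in terms of the maximum degree. A regular graph attains it if and only if it has a perfect code. Hence the fastest balanced growth rate of a given network is NP-hard to find (Theorem~\ref{th:code} and Corollary~\ref{cor:NP}).
\end{enumerate}

The mechanism is the following. A location without capital consumes only what flows in, so its marginal utility can stay above that of the hub. Capital saved at the hub feeds such locations. Its return in utility terms then exceeds its physical return, and the planner saves more than in autarky. To find the limit of this effect we compare two aggregates, the physical stock and its value at shadow prices, through an inequality in which the network does not appear.

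Several of our tools are classical. Supporting prices and transversality go back to \cite{BS}, among others, and scaling perturbations are used in \cite{Ka}. Lemma~\ref{lem:loss} is a value-loss inequality in the sense of \cite{McK}. The first step in the proof of Theorem~\ref{th:complete} adapts the Lyapunov function of \cite{CS}. The conclusion of that theorem is reminiscent of \cite{B}, where wealth concentrates because discount rates differ.

Two cases of the design problem remain open. If no most productive location has the smallest weight and $\gamma\ne1$, our bound for unbalanced paths may be larger than $g^\star$. We also do not determine the value for a fixed endowment in which the hub is poorer than the average.

Section~\ref{sec:pb} presents the model, Section~\ref{sec:opt} gives the optimality conditions, and Section~\ref{sec:bounds} proves the bounds on growth. Section~\ref{sec:design} solves the design problem and then treats special graphs and an example. Some longer arguments are placed in the appendices.

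\subsection{Notation}
We write $\R^n_+$ and $\R^n_{++}$ for the vectors with non-negative and strictly positive components, $e_1,\dots,e_n$ for the canonical basis, $\ip{\cdot}{\cdot}$ for the inner product, and $|x|=\sum_i|x_i|$. Vector inequalities are componentwise. The letter $\Gamma$ denotes positive constants, independent of time, which may change from line to line.

\section{The optimal control problem}\label{sec:pb}
There are $n\ge2$ locations, with productivities $A_i$ and welfare weights $p_i$. A \emph{network} is a symmetric matrix $(w_{ij})$ with non-negative entries and zero diagonal, whose positive entries form a connected graph. We set
\[
(Mx)_i:=A_ix_i+\sum_jw_{ij}(x_j-x_i).
\]
This is the matrix $L+A$ of \cite[Section~5]{C}. It is symmetric, and $\e^{tM}$ has strictly positive entries for $t>0$. Its largest eigenvalue $\lambda_0$ lies in $[\min_iA_i,A_{\max}]$ and has an eigenvector $b^0\in\R^n_{++}$.

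Given $k\in\R^n_+\setminus\{0\}$, a pair $(K,C)$ with $C$ locally integrable is \emph{admissible} if
\begin{equation}\label{eq:state}
\dot K=MK-C,\qquad K(0)=k,\qquad K(t)\ge0,\quad C(t)\ge0,\qquad t\ge0.
\end{equation}
The planner maximizes
\[
J(C):=\int_0^\infty\e^{-\rho t}U(C(t))\dd t,\qquad U(c):=\sum_ip_iu_\gamma(c_i),
\]
where $u_\gamma(x)=x^{1-\gamma}/(1-\gamma)$ for $\gamma\neq1$ and $u_1=\log$. The following assumption is always in force.

\begin{assumption}\label{ass}
$A_i>0$ and $p_i>0$ for all $i$, $\gamma>0$, $\rho>0$, and $\delta:=(\rho-(1-\gamma)A_{\max})/\gamma>0$.
\end{assumption}

Multiplying $J$ by a constant, we may write $p_i=\pi_i^\gamma$ with $\sum_i\pi_i=1$. Aggregate capital $S:=|K|$ satisfies $\dot S=\sum_iA_iK_i-|C|$, whence
\begin{equation}\label{eq:budget}
S(t)\le\e^{A_{\max}t}|k|,\qquad\int_t^\infty\e^{-A_{\max}(s-t)}|C(s)|\dd s\le S(t).
\end{equation}
For $\gamma<1$, H\"older's inequality gives $\sum_ip_ic_i^{1-\gamma}\le|c|^{1-\gamma}$ and then
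\begin{equation}\label{eq:holder}
\int_t^\infty\e^{-\rho s}\sum_ip_iC_i(s)^{1-\gamma}\dd s\le\delta^{-\gamma}\e^{-\rho t}S(t)^{1-\gamma}.
\end{equation}
Using $\log x\le x^\varepsilon/\varepsilon$ in the same way for $\gamma=1$, we see that $J(C)\in[-\infty,+\infty)$ is always well defined.

An \emph{optimal path} is an admissible pair for which $J$ is finite and maximal. It is unique by strict concavity, and it exists for every $k\in\R^n_{++}$ by \cite[Proposition~3.3]{C}, since $\rho>(1-\gamma)\lambda_0$. Tails and positive multiples of optimal paths are optimal.

\begin{definition}
The \emph{growth rate} of an optimal path is $\limsup_{t\to\infty}t^{-1}\log S(t)$. The path is \emph{balanced} if $(K,C)=\e^{gt}(k,c)$ for some $g$ and $c$. Given $\theta\in(1,+\infty]$, it is \emph{$\theta$-equitable} if $\iota(C(t))\le\theta$ for all large $t$, where
\[
\iota(c):=\max_{i,j}\frac{c_i/\pi_i}{c_j/\pi_j}.
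\]
A location $h$ is \emph{leading} if $A_h=A_{\max}$ and $p_h=\min_ip_i$. The locations are \emph{identical} if neither $A_i$ nor $p_i$ depends on $i$.
\end{definition}

The choice $\theta=+\infty$ imposes nothing. A finite cap restricts the choice of the network, and it is not a constraint in the planner's problem. A leading location exists whenever the welfare weights are equal, as in \cite[Sections~5.2 and~5.3]{C}, or the productivities are equal.

\section{Characterization of the optimal paths}\label{sec:opt}
To a consumption plan $C$ we associate the \emph{prices} $q_i(t):=\e^{-\rho t}(C_i(t)/\pi_i)^{-\gamma}$.

\begin{proposition}\label{prop:nec}
Along an optimal path, $C$ has a version which is continuous and strictly positive on $(0,+\infty)$. On this interval the following hold.
\begin{enumerate}
\item The distribution $\mu:=-\dot q-Mq$ is a vector of non-negative measures, and $K_i\mu_i=0$ for all $i$.
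\item $Y(t):=\ip{q(t)}{K(t)}=\int_t^\infty\ip{q}{C}\dd s$.
\item $C_i\le\Gamma_iS$, where $\Gamma_i$ depends on the network only through $M_{ii}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\ip qC=\e^{-\rho t}\sum_ip_iC_i^{1-\gamma}$ is integrable, because $J(C)$ is finite (for the moment we allow $q_i=+\infty$, with $\infty\cdot0=0$). Let $\tilde C$ be admissible. As $\varepsilon\downarrow0$, the quotients $\e^{-\rho t}[U(C+\varepsilon(\tilde C-C))-U(C)]/\varepsilon$ increase to $\ip q{\tilde C}-\ip qC$. For $\varepsilon\le1/2$ they are bounded below by $2\e^{-\rho t}[U(C/2)-U(C)]$, a constant multiple of $\ip qC$. Monotone convergence yields
\begin{equation}\label{eq:foc}
\int_0^\infty\ip q{\tilde C}\dd t\le\int_0^\infty\ip qC\dd t.
\end{equation}
The admissible pair $\tilde K=\tilde C=\e^{t(M-I)}k$ shows that $q$ is locally integrable on $(0,+\infty)$. In particular, $C\in\R^n_{++}$ a.e.

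Next we postpone consumption. Let $\tau>0$ and let $0\le\phi\le C$ be measurable, extended by zero to negative times. The plan $C(t)-\phi(t)+\e^{\tau M}\phi(t-\tau)$ is admissible, since its state is $K(t)+\int_{t-\tau}^t\e^{(t-s)M}\phi(s)\dd s$. As $\phi$ is arbitrary, \eqref{eq:foc} gives $\e^{\tau M}q(t+\tau)\le q(t)$ a.e. Dividing the difference by $\tau$ and letting $\tau\to0$, we get $\mu\ge0$. Thus $q$ has locally bounded variation and $\e^{M_{ii}t}q_i$ is non-increasing. Consequently $q_i$ and $C_i$ are locally bounded and locally bounded away from zero. Moreover, $C_i(t+\tau)\ge\e^{(M_{ii}-\rho)\tau/\gamma}C_i(t)$, which gives (iii) by \eqref{eq:budget}.

Now let $\varphi(0)=0$, with $\dot\varphi$ continuous and compactly supported in $(0,+\infty)$. For small $\varepsilon$ of either sign, the state $(1+\varepsilon\varphi)K$ and the plan $(1+\varepsilon\varphi)C-\varepsilon\dot\varphi K$ are admissible. Hence $\int\varphi\ip qC=\int\dot\varphi\ip qK$, which is (ii) for a.e.\ $t$. On the other hand, $\mathrm d\ip qK=-\ip qC\dd t-\sum_iK_i\mu_i$, so (i) follows.

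Finally, $q_i$ can only jump downwards, and only at a time $t$ with $K_i(t)=0$. At such a time $\dot K_i(t-)\le0\le\dot K_i(t+)$, so $C_i$ cannot jump upwards. Therefore $q$ and $C$ are continuous.
\end{proof}

For the converse, and for later estimates, we use the following inequality.

\begin{lemma}\label{lem:loss}
Let $\bar C\colon[0,+\infty)\to\R^n_{++}$ be locally Lipschitz, with prices $\bar q$. Suppose that $J(\bar C)$ and $\bar Y:=\int_0^\infty\ip{\bar q}{\bar C}\dd t$ are finite, and that $\bar\mu:=-\dot{\bar q}-M\bar q\ge0$ for large $t$. Then every admissible pair with $J(C)$ finite satisfies
\begin{equation}\label{eq:loss}
\int_0^\infty\big(B+\ip{\bar\mu}K\big)\dd t\le J(\bar C)-J(C)+\ip{\bar q(0)}k-\bar Y,
\end{equation}
where $B:=\e^{-\rho t}(U(\bar C)-U(C))+\ip{\bar q}{C-\bar C}\ge0$. Equality holds if $\ip{\bar q}K\to0$. In particular, $\bar C$ is optimal if it is admissible, $\bar\mu\ge0$ a.e., and $\ip{\bar q(0)}k=\bar Y$.
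\end{lemma}

\begin{proof}
Concavity gives $B\ge0$. Integrate $\frac{\mathrm d}{\mathrm dt}\ip{\bar q}K=-\ip{\bar\mu}K-\ip{\bar q}C$ on $[0,T]$, use $\ip{\bar q(T)}{K(T)}\ge0$, and let $T\to\infty$.
\end{proof}

\begin{corollary}\label{cor:bgp}
Let $k\in\R^n_+$, $c\in\R^n_{++}$, and $q_i=(c_i/\pi_i)^{-\gamma}$. The pair $\e^{gt}(k,c)$ is an optimal path if and only if
\begin{equation}\label{eq:bgp}
(M-g)k=c,\qquad(Mq)_i\le(\rho+\gamma g)q_i\ \text{ for all $i$, with equality if }k_i>0.
\end{equation}
\end{corollary}

\begin{proof}
Necessity follows from \eqref{eq:state} and Proposition~\ref{prop:nec}-(i). Conversely, \eqref{eq:bgp} and the symmetry of $M$ give $(\rho-(1-\gamma)g)\ip qk=\ip qc>0$. Hence $\rho>(1-\gamma)g$ and $\bar Y=\ip qk$, so Lemma~\ref{lem:loss} applies.
\end{proof}

\section{Bounds on the growth rate}\label{sec:bounds}
From now on $\theta\in(1,+\infty]$ is fixed. For a location $h$ and $y\in(0,1]$ we set
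\[
\beta_{h,y}:=\frac{\pi_h+(1-\pi_h)y}{\pi_h+(1-\pi_h)y^{1-\gamma}},\qquad
c^{h,y}:=\frac{\pi_he_h+y\sum_{j\ne h}\pi_je_j}{\pi_h+(1-\pi_h)y},\qquad
\beta_h:=\inf_{1/\theta<y\le1}\beta_{h,y}.
\]
For $y<1$ the number $\beta_{h,y}$ is smaller than $1$ and increasing in $\pi_h$. For $a\in(0,A_{\max}]$ and $\beta\in[0,1]$, let $G(a,\beta)$ be the solution $g$ of
\begin{equation}\label{eq:G}
a-g=\beta\big(\rho-(1-\gamma)g\big),\qquad\text{that is,}\qquad G(a,\beta)=\frac{a-\beta\rho}{1-\beta(1-\gamma)}.
\end{equation}
By Assumption~\ref{ass}, $G$ is strictly increasing in $a$ and strictly decreasing in $\beta$, with $G(a,0)=a$ and $G(a,1)=(a-\rho)/\gamma$. We define
\begin{equation}\label{eq:gstar}
g_h:=G(A_h,\beta_h),\qquad g^\star:=\max_hg_h,\qquad\widehat g:=G\big(A_{\max},\min_h\beta_h\big).
\end{equation}
Then $\ga<g^\star\le\widehat g$, and $g_h=g^\star=\widehat g$ if $h$ is leading. Some statements require that
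\begin{equation}\label{eq:reg}
\gamma<1\qquad\text{or}\qquad\theta<+\infty.
\end{equation}
If \eqref{eq:reg} fails, then $g_h=A_h-\pi_h\rho$ for $\gamma=1$, and $g_h=A_h$ for $\gamma>1$.

The next lemma says that the price at $h$ is at least $\beta_h$ times the average price of consumption.

\begin{lemma}\label{lem:key}
For $c\in\R^n_{++}$, put $q_i=(c_i/\pi_i)^{-\gamma}$ and $\Xi_h(c):=\beta_h\ip qc/(q_h|c|)$.
\begin{enumerate}
\item If $\iota(c)\le\theta$, then $\Xi_h(c)\le1$.
\item Under \eqref{eq:reg}, there is a unique $y_h\in(0,1)$ with $y_h\ge1/\theta$ and $\beta_{h,y_h}=\beta_h$. The function $\Xi_h$ extends continuously to the closure of $\{c\in\R^n_{++}:|c|=1,\ \iota(c)\le\theta\}$, and on this set it equals $1$ exactly at $c^h:=c^{h,y_h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(x)=x-\beta_hx^{1-\gamma}$ and $x_j=(c_j/\pi_j)/(c_h/\pi_h)\ge1/\theta$. Then
\[
1-\Xi_h(c)=\frac{c_h}{\pi_h|c|}\sum_{j\ne h}\frac{\pi_j}{1-\pi_h}\Big[\pi_h\phi(1)+(1-\pi_h)\phi(x_j)\Big].
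\]
The bracket is non-negative for $x_j\le1$ by the definition of $\beta_h$. It is non-negative for $x_j>1$ because $\phi$ increases on $[1,+\infty)$. This proves (i).

Under \eqref{eq:reg} the value $\beta_h$ is taken at some positive $y_h\in[1/\theta,1)$, since for $\gamma<1$ we have $\beta_{h,y}\to1$ as $y\to0$. The function $\phi$ is strictly convex if $\gamma<1$ and strictly increasing if $\gamma\ge1$. Hence the bracket vanishes only for $x_j=y_h$. If $\theta<+\infty$, the set in (ii) is already closed. If $\gamma<1$, then $\Xi_h(c)=\beta_h(c_h/\pi_h)^\gamma\sum_jp_jc_j^{1-\gamma}$ is continuous on the simplex and vanishes for $c_h=0$, and the computation above allows $x_j=0$.
\end{proof}

\begin{theorem}\label{th:bound}
On every network, every $\theta$-equitable optimal path satisfies
\[
\Gamma^{-1}\e^{(\lambda_0-\rho)t/\gamma}\le S(t)\le\Gamma\e^{\widehat gt},\qquad t\ge0,
\]
for some $\Gamma>0$. If the path is balanced, or if $\gamma=1$, then $\widehat g$ can be replaced by $g^\star$.
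\end{theorem}

\begin{proof}
By Proposition~\ref{prop:nec}-(i), $\e^{\lambda_0t}\ip{b^0}q$ is non-increasing. Hence $C_i(t)\ge\Gamma^{-1}\e^{(\lambda_0-\rho)t/\gamma}$ for $t\ge1$, and \eqref{eq:budget} gives the lower bound.

For the upper bound we work on a half-line $[t_0,+\infty)$, $t_0>0$, on which $\iota(C)\le\theta$. Set
\begin{equation}\label{eq:vars}
\eta:=\frac{\ip qC}Y=-\frac{\dot Y}Y,\qquad\omega_i:=\frac{q_iK_i}Y,\qquad z:=\frac{|C|}S,\qquad v:=\e^{\rho t}YS^{\gamma-1}.
\end{equation}
Since $\sum_i\omega_i=1$ and $|C|\omega_i\Xi_i(C)=\eta\beta_iK_i$, we have
\begin{equation}\label{eq:master}
\dot S=\sum_i(A_i-\beta_i\eta)K_i-|C|\sum_i\omega_i\big(1-\Xi_i(C)\big).
\end{equation}
The last sum is non-negative by Lemma~\ref{lem:key}. If $\gamma=1$, then $\eta=\rho$ and $\dot S\le g^\star S$. If the path is balanced with rate $g$, then $\eta=\rho-(1-\gamma)g$, and \eqref{eq:master} becomes
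\begin{equation}\label{eq:masterbgp}
\sum_i\big(1-\beta_i(1-\gamma)\big)(g_i-g)K_i=|C|\sum_i\omega_i\big(1-\Xi_i(C)\big)\ge0.
\end{equation}
Thus $g\le g^\star$.

In general, with $\beta=\min_i\beta_i$, \eqref{eq:master} gives $\dot S/S\le A_{\max}+\beta\dot Y/Y$. Integrating and expressing $Y$ through $v$, we obtain
\[
S(t)^{1-\beta(1-\gamma)}\le\Gamma\e^{(A_{\max}-\beta\rho)t}v(t)^\beta.
\]
This is the claim when $\beta=0$. Otherwise it suffices to prove that
\begin{equation}\label{eq:vbound}
\sup_{t\ge t_0}v(t)<+\infty.
\end{equation}
For $\gamma<1$ this is \eqref{eq:holder}, and for $\gamma=1$ we have $v=1/\rho$. The remaining case with $\beta>0$ is $\gamma>1$, $\theta<+\infty$. Here $C_i/\pi_i\ge|C|/\theta$ and $q_i\le\theta^\gamma q_j$, so $v\le(\theta/z)^\gamma$ and $\eta\le\theta^\gamma z$. Since $\dot S/S\ge-z$,
\[
\frac{\dot v}v=\rho-\eta+(\gamma-1)\frac{\dot S}S\ge\rho-\Gamma v^{-1/\gamma}.
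\]
If $\Gamma v^{-1/\gamma}<\rho/2$ at some time, then $v$ grows exponentially from then on. It follows that $\eta\le\theta^{\gamma+1}v^{-1/\gamma}$ is integrable, so $Y$ does not tend to zero. This contradicts Proposition~\ref{prop:nec}-(ii).
\end{proof}

\section{The growth-maximizing networks}\label{sec:design}
We first solve the design problem. Then we consider identical locations, on complete graphs and on graphs of bounded degree, and we close with an example.

\subsection{The general case}
\begin{definition}\label{def:hub}
Let $h$ be a location and let $y\in(0,1)$ be such that $g_{h,y}:=G(A_h,\beta_{h,y})>\ga$. An \emph{$(h,y)$-hub network} is a network with
\[
w_{hj}=(A_h-g_{h,y})\,c^{h,y}_j\qquad\text{for all }j\ne h,
\]
the other weights being arbitrary. Its \emph{hub path} is $(\bar K,\bar C)=\e^{g_{h,y}t}\big(e_h,(A_h-g_{h,y})c^{h,y}\big)$.
\end{definition}

Along the hub path $\iota(\bar C)=1/y$. We say that an optimal path \emph{reaches the hub path} if it coincides with a multiple of it after a finite time. We write $P:=\sum_{j\ne h}K_j$.

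\begin{proposition}\label{prop:local}
On every $(h,y)$-hub network the hub path is optimal. Moreover, there is $\varepsilon_0>0$, independent of the weights $w_{ij}$ with $i,j\ne h$, such that every optimal path with $P\le\varepsilon_0K_h$ at some time reaches the hub path.
\end{proposition}

\begin{proof}
Write $g=g_{h,y}$ and $r=\rho+\gamma g>A_{\max}$. The state equation holds by construction. The prices satisfy $\dot{\bar q}=-r\bar q$ and $\bar q_j=y^{-\gamma}\bar q_h$ for $j\ne h$. Hence
\begin{equation}\label{eq:mubar}
\bar\mu_j=\big(r-A_j+w_{hj}(1-y^\gamma)\big)\bar q_j>0,\qquad j\ne h.
\end{equation}
Moreover, $\ip{\bar q}{\bar C}=\bar q_h|\bar C|/\beta_{h,y}=(r-g)\ip{\bar q}{\bar K}$ by \eqref{eq:G}. Since $\ip{\bar\mu}{\bar K}=(r-g)\ip{\bar q}{\bar K}-\ip{\bar q}{\bar C}$, we get $\bar\mu_h=0$. Corollary~\ref{cor:bgp} gives optimality.

In the rest of the proof the constants do not depend on the weights away from $h$. After a time shift and a scaling, let $k_h=1$ and $P(0)=\varepsilon\in(0,\varepsilon_0]$. With $\nu=\varepsilon^{-1/2}$, consider the feedback plan
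\[
\tilde C_h=\bar C_h+\sum_{j\ne h}w_{hj}\tilde K_j,\qquad\tilde C_j=\bar C_j+\nu\tilde K_j\quad(j\ne h).
\]
Then $\tilde K_h=\e^{gt}$, and the other stocks solve $\dot{\tilde K}_j=\sum_{l\ne h}M_{jl}\tilde K_l-\nu\tilde K_j$. They remain non-negative, and their sum satisfies $\e^{-gt}\tilde P\le\varepsilon\e^{-\nu t/2}$ if $\varepsilon_0$ is small. Since $\tilde C\ge\bar C$, Taylor's formula bounds the corresponding $B$ by $\frac\gamma2\sum_i\bar q_i\bar C_i(\tilde C_i/\bar C_i-1)^2$. For this plan \eqref{eq:loss} is an equality, and its left-hand side is at most $\Gamma(\nu\varepsilon^2+\varepsilon/\nu)=2\Gamma\varepsilon^{3/2}$.

The optimal path has $J(C)\ge J(\tilde C)$, so \eqref{eq:loss} and \eqref{eq:mubar} give $\int_0^1P\dd t\le\Gamma_0\varepsilon^{3/2}$ for a constant $\Gamma_0$. For $\varepsilon_0$ small, there is therefore a time $t_1\le4\Gamma_0\varepsilon^{1/2}\le1$ with $P(t_1)\le\varepsilon/4$. By Proposition~\ref{prop:nec}-(iii), $\dot K_h\ge-\Gamma$ on $(0,1]$, so we may also assume $K_h(t_1)\ge1/2$. The ratio $P/K_h$ has been halved within time $4\Gamma_0\varepsilon^{1/2}$. When we iterate, these times are summable, so $P$ vanishes at a finite time. Uniqueness concludes the proof.
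\end{proof}

The weights away from the hub do not affect the hub path, but they can be used to enlarge its basin of attraction.

\begin{proposition}\label{prop:global}
Let $h$ be leading, let $y\in(0,1)$, and let $k\in\R^n_{++}$ satisfy
\begin{equation}\label{eq:k}
k_h\ge|k|/n,\quad\text{with strict inequality if the locations are identical.}
\end{equation}
Consider the $(h,y)$-hub network with $w_{ij}=\Lambda$ for all distinct $i,j\ne h$. If $\Lambda$ is large enough, the optimal path from $k$ reaches the hub path.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\theta\in(1,+\infty]$ and let $g^\star>\ga$ be given by \eqref{eq:gstar}.
\begin{enumerate}
\item The supremum over all networks of the growth rates of $\theta$-equitable balanced optimal paths is $g^\star$. It does not change if positive weights are allowed only on the edges of a prescribed connected graph.
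\item Suppose that there is a leading location $h$. Then every $\theta$-equitable optimal path on every network has growth rate at most $g^\star$. For each $k\in\R^n_{++}$ satisfying \eqref{eq:k}, $g^\star$ is the supremum of the growth rate of the optimal path from $k$, over the networks for which this path is $\theta$-equitable.
\item Suppose that $\gamma<1$ or $\theta<+\infty$. Then the supremum over all networks in (i) and the supremum in (ii) are attained. Every network attaining one of them is an $(i,y_i)$-hub network, for some location $i$ with $g_i=g^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{th:bound}. Choose $h$ with $g_h=g^\star$, leading in case (ii). There are $y\in(1/\theta,1)$ with $g_{h,y}$ arbitrarily close to $g^\star$, hence larger than $\ga$. Then (i) follows from Proposition~\ref{prop:local} and Lemma~\ref{lem:tree}, and (ii) follows from Proposition~\ref{prop:global}. Under \eqref{eq:reg} we may take $y=y_h$ in the two propositions, so the suprema are attained.

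Suppose that a $\theta$-equitable balanced path $\e^{gt}(k,c)$ has $g=g^\star$. By \eqref{eq:masterbgp}, every $i$ with $k_i>0$ has $g_i=g^\star$ and $\Xi_i(c)=1$, that is, $c=|c|c^i$. The vectors $c^1,\dots,c^n$ are distinct, so there is exactly one such $i$. The state equation gives $|c|=(A_i-g^\star)k_i$ and $c_j=w_{ij}k_i$ for $j\neq i$, which is Definition~\ref{def:hub}. Paths that are not balanced are treated in Lemma~\ref{lem:rigid}.
\end{proof}

\begin{remark}
For identical locations every location is leading, so (ii) covers all non-uniform $k\in\R^n_{++}$. If $k$ is uniform, Corollary~\ref{cor:bgp} shows that $\e^{\ga t}(k,\delta k)$ is optimal on every network. Thus some condition on $k$ is necessary.
\end{remark}

\begin{remark}
With equal weights, $g^\star>0$ if and only if $A_{\max}>\beta_h\rho$. Links can therefore produce perpetual growth among locations which would all decline in autarky. If $\theta=+\infty$, the choice $y=1/(n-1)$ gives $\beta_h\le2/(1+(n-1)^\gamma)$. Hence, for fixed $A_{\max}$, $\rho$, and $\gamma$, the rate $g^\star$ tends to the technological limit $A_{\max}$ as $n\to\infty$.
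\end{remark}

\subsection{The complete graph case}
In this subsection and in the next one the locations are identical, with productivity $\alpha$, so that $\ga=\alpha-\delta$. Let $w_{ij}=w$ for all $i\ne j$. The admissibility condition of \cite[Theorem~5.7]{C} reads $w\ge\delta/n$. We treat all remaining values.

\begin{theorem}\label{th:complete}
Let $0<w<\delta/n$, and let $k\in\R^n_{++}$ attain its maximum at exactly $m<n$ locations. After a finite time the optimal path is balanced, these $m$ locations hold equal stocks, and the others hold none. The growth rate is $\alpha-w(n-m+mR)>\ga$, where $R>1$ is the unique solution of
\begin{equation}\label{eq:R}
(n-m)(R^\gamma-1)+\gamma(n-m+mR)=\gamma\delta/w.
\end{equation}
\end{theorem}

\begin{proof}
Let $k_1\ge\dots\ge k_n$, $a:=\alpha-nw\in(\ga,\alpha)$, and $Q:=|q|$. We have
\[
\dot K_i=aK_i+wS-C_i,\qquad\mathrm dq_i=-(aq_i+wQ)\dd t-\mu_i.
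\]
In particular $\e^{\alpha t}Q$ is non-increasing. If $K_i,K_j>0$ on a half-line, then $q_i-q_j$ is a multiple of $\e^{-at}$ there. Since $|q_i-q_j|\le Q$ and $a<\alpha$,
\begin{equation}\label{eq:equal}
K_i,K_j>0\text{ on }(t_0,+\infty)\quad\Longrightarrow\quad C_i=C_j\text{ on }(t_0,+\infty).
\end{equation}

\emph{Step 1: $K_1\ge\dots\ge K_n$ and $C_1\ge\dots\ge C_n$.} If $k_i=k_j$, the two locations have the same path, by symmetry and uniqueness. Let $k_i>k_j$ and $Z=(K_i-K_j)(q_j-q_i)$. Then
\[
\mathrm dZ=-(q_j-q_i)(C_i-C_j)\dd t-K_j\mu_i-K_i\mu_j\le0.
\]
Since $Z\ge-Y\to0$, we get $Z\ge0$. So $C_i\ge C_j$ as long as $K_i>K_j$. If the two stocks meet, then $Z$ vanishes from that time on, which forces $C_i=C_j$ and $K_i=K_j$.

\emph{Step 2: $|C|\le\delta S$.} The equation for $q_i$ gives
\begin{equation}\label{eq:euler}
\mathrm dC_i\ge\Big(\ga+\frac w\gamma\Big(\frac Q{q_i}-n\Big)\Big)C_i\dd t,\qquad\text{with equality where }K_i>0.
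\end{equation}
The numbers $q_i$ and $C_i/q_i$ are oppositely ordered, so Chebyshev's sum inequality gives $\sum_iC_i(Q/q_i-n)\ge0$. Thus $\e^{-\ga t}|C|$ is non-decreasing, and \eqref{eq:budget} proves the claim. Equivalently, $\dot S\ge\ga S$.

\emph{Step 3: $C_n\ge wS$.} If $K_n(t)=0$ with $t>0$, then $\dot K_n(t)=0$ and $C_n(t)=wS(t)$. Hence $K_n>0$ wherever $C_n<wS$. At such times \eqref{eq:euler} and $q_n=\max_iq_i$ give $\dot C_n/C_n\le\ga\le\dot S/S$. So, if $C_n<wS$ at some time, this inequality persists and all stocks stay positive. By \eqref{eq:equal} and \eqref{eq:euler}, the $C_i$ are then equal and grow at the rate $\ga$. Proposition~\ref{prop:nec}-(ii) gives $C_n=\delta S/n>wS$, a contradiction.

\emph{Step 4: $\e^{-at}S\to0$.} By Steps 1 and 3, each $\e^{-at}K_i$ is non-increasing. Let $\chi=C_1/(wS)\in[1,\delta/w]$. The equation for $K_1$ gives $\int_0^\infty\e^{-at}S(\chi-1)\dd t<+\infty$. If $\e^{-at}S$ had a positive limit, $\chi-1$ would be integrable, and so would $\chi^\gamma-1$. Since $K_1>0$ and $Q/q_1\le n\chi^\gamma$, \eqref{eq:euler} would give $C_1=O(\e^{\ga t})$. This contradicts $C_1\ge wS$ and $a>\ga$.

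\emph{Step 5.} As $\e^{-at}K_i$ is non-increasing, a stock that vanishes stays at zero. If $K_i$ never vanishes, then \eqref{eq:equal} gives $K_1-K_i=(k_1-k_i)\e^{at}$, and Step 4 gives $k_i=k_1$. Hence at some finite time $K$ is a multiple of $e_1+\dots+e_m$. For this vector, take $c_i=mwR$ for $i\le m$, $c_i=mw$ for $i>m$, and $g=\alpha-w(n-m+mR)$. The state equation holds, and the equality in \eqref{eq:bgp} is \eqref{eq:R}. The left-hand side of \eqref{eq:R} increases from $\gamma n$ to $+\infty$ on $[1,+\infty)$, so there is a unique root $R>1$, and $g>\ga$. For $i>m$ we have $(Mq)_i\le\alpha q_i<(\rho+\gamma g)q_i$. Corollary~\ref{cor:bgp} and uniqueness conclude the proof.
\end{proof}

\begin{corollary}
For identical locations, assume \eqref{eq:reg} and let $y$ be the common value of the $y_h$. On the complete graph with weight $w^\star=(\alpha-g^\star)y/(1+(n-1)y)$, the optimal path from every $k\in\R^n_{++}$ with a unique largest component is $\theta$-equitable and has growth rate $g^\star$.
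\end{corollary}

\begin{proof}
We have $w^\star<\delta/n$, and this is an $(h,y)$-hub network for every $h$. Apply Theorem~\ref{th:complete} with $m=1$ and Proposition~\ref{prop:local}.
\end{proof}

Thus a single network is optimal for almost all endowments at once.

\subsection{The bounded-degree case}
Suppose now that all links have the same weight $w$ and that each location has at most $d\ge2$ neighbors. For $w<\delta/(d+1)$, let $R>1$ solve
\[
d(R^\gamma-1)+\gamma(d+R)=\gamma\delta/w.
\]
This is \eqref{eq:R} with $n=d+1$ and $m=1$, and $R\to+\infty$ as $w\to0$. A \emph{perfect code} is a set of pairwise non-adjacent vertices such that every other vertex has exactly one neighbor in the set.

\begin{theorem}\label{th:code}
Let $w$ be so small that $R\ge2(3+\gamma)d$. Then every balanced optimal path has growth rate at most $\alpha-w(d+R)$. This rate is attained by a balanced optimal path if and only if the graph has a perfect code whose vertices have degree $d$. Along any balanced optimal path that attains it, the locations holding capital form such a code.
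\end{theorem}

\begin{proof}
Let $d_i$ be the degree of $i$ and $\sigma=(\alpha-g)/w$. Conditions \eqref{eq:bgp} read
\begin{equation}\label{eq:graph}
\frac{c_i}w=(\sigma-d_i)k_i+\sum_{j\sim i}k_j,\qquad
\sum_{j\sim i}\Big(\Big(\frac{c_i}{c_j}\Big)^\gamma-1\Big)\le\gamma\Big(\frac\delta w-\sigma\Big),
\end{equation}
with equality if $k_i>0$. Summing the first relation gives $|c|=w\sigma|k|$, so $\sigma>0$. If $k$ is the indicator of a perfect code of vertices of degree $d$, then \eqref{eq:graph} holds with $\sigma=d+R$, $c_i=wR$ on the code, and $c_i=w$ elsewhere.

Conversely, take a solution with $\sigma\le d+R$, so that $\gamma(\delta/w-\sigma)\ge d(R^\gamma-1)$. We claim that $wk_i\le2c_i/R$ for all $i$, and we argue by induction in increasing order of $c_i$. If $k_i=0$ there is nothing to prove. If $k_i>0$, then $i$ has a neighbor $j$ with $c_i\ge Rc_j$. Hence
\[
wk_i\le c_j+dwk_j\le(1+2d/R)c_j\le2c_i/R.
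\]
Summing over $i$ we get $\sigma\ge R/2$, and so $s:=\sigma-d\ge(2+\gamma)d$. Put $\zeta=\gamma/(1+\gamma)$. Then $\gamma d/s<\zeta$ and $s^{-\gamma}\le\e^{-\gamma}\le1-\zeta$. These two inequalities show that $\psi(t):=t((\sigma-t)^\gamma-1)$ has positive derivative on $[0,d]$. By convexity we also have $(1+sx)^{-\gamma}\le1-\zeta x$ on $[0,1]$.

Let $h$ be a vertex with $k_h>0$ and $k_h\ge k_j$ for all $j\sim h$. Put $x_j=k_j/k_h$ and $X=\sum_{j\sim h}x_j$. Then $c_h=wk_h(\sigma-d_h+X)$ and $c_j\ge wk_h(1+sx_j)$ for $j\sim h$. Therefore
\[
\sum_{j\sim h}\Big(\frac{c_h}{c_j}\Big)^\gamma\le(\sigma-d_h+X)^\gamma(d_h-\zeta X)\le d_h(\sigma-d_h)^\gamma\e^{(\gamma/s-\zeta/d)X}\le d_h(\sigma-d_h)^\gamma.
\]
It follows that
\[
d(R^\gamma-1)\le\gamma(\delta/w-\sigma)\le\psi(d_h)\le\psi(d)\le d(R^\gamma-1).
\]
All inequalities are equalities, so $\sigma=d+R$, $d_h=d$, $X=0$, and $c_j=wk_h$ for $j\sim h$. Thus each neighbor of $h$ holds no capital, and $h$ is its only neighbor with capital.

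Every vertex with capital is a local maximum of $k$. Otherwise, moving repeatedly to a richer neighbor, we would reach a local maximum with $X>0$. Finally, every vertex without capital has a neighbor with capital, because $c\in\R^n_{++}$. The support of $k$ is therefore a perfect code of the required kind.
\end{proof}

Deciding whether a $3$-regular graph has a perfect code is NP-complete \cite{Kr}, and connected components can be examined separately. For $d=3$ and $\gamma=1$ we have $R=\rho/(4w)$, which gives the following.

\begin{corollary}\label{cor:NP}
Fix $\gamma=1$, $\alpha>0$, $\rho>0$, and $0<w\le\rho/96$. It is NP-hard to decide whether a $3$-regular network of identical locations, with links of weight $w$, has a balanced optimal path with growth rate at least $\alpha-\rho/4-3w$.
\end{corollary}

\subsection{The three-nodes case: a numerical example}
The calibration of \cite[Section~5.3]{C} has $\rho=0.03$, $\gamma=3$, productivities $(0.10,0.12,0.08)$, equal weights, and $k=(1,1,1)$. The network considered there grows at about $2.4\%$, and $\ga=3\%$. Location $2$ is leading and \eqref{eq:k} holds, so Theorem~\ref{th:main} applies to this endowment.

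Suppose that in the long run no location may consume more than twice as much as another. Then $y_2=1/2$, $\beta_2=2/9$, and the maximal growth rate is $g^\star=1.02/13\simeq7.8\%$. It requires $w_{12}=w_{23}=0.135/13\simeq0.0104$, and it is attained when, in addition, $w_{13}$ is large. Without a cap the supremum is $12\%$. These figures compare growth rates only, and they do not rank the networks by welfare.

\appendix
\section{Technical results}
The two lemmas below complete the proof of Theorem~\ref{th:main}.

\begin{lemma}\label{lem:rigid}
Assume \eqref{eq:reg} and that there is a leading location. If a network has a $\theta$-equitable optimal path with growth rate $g^\star$, then it is an $(i,y_i)$-hub network for some $i$ with $g_i=g^\star$.
\end{lemma}

\begin{proof}
We use \eqref{eq:vars} on $[t_0,+\infty)$, with $\beta=\min_j\beta_j>0$, $\kappa=K/S$, and $c=C/|C|$. By \eqref{eq:master},
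\begin{equation}\label{eq:D}
D:=A_{\max}-\beta\eta-\frac{\dot S}S=\sum_j\big(A_{\max}-A_j+(\beta_j-\beta)\eta\big)\kappa_j+z\sum_j\omega_j\big(1-\Xi_j(c)\big),
\end{equation}
and all summands are non-negative. Up to an additive constant,
\[
\int_{t_0}^TD\dd t=\big(1-\beta(1-\gamma)\big)\big(g^\star T-\log S(T)\big)+\beta\log v(T).
\]
By \eqref{eq:vbound} and the hypothesis, there are times $t_m\ge t_0$ with $\int_{t_m}^{t_m+1}D\dd t\to0$.

The function $z$ is bounded, by Proposition~\ref{prop:nec}-(iii), and
\begin{equation}\label{eq:v}
v=\sum_j\kappa_j\Big(\frac{\pi_j}{zc_j}\Big)^\gamma\ge\Big(\frac{\min_j\pi_j}z\Big)^\gamma.
\end{equation}
So $z$ and $v$ are both bounded and bounded away from zero. Also, $\eta\le z/\beta$ by Lemma~\ref{lem:key}. Therefore the right-hand sides of
\begin{equation}\label{eq:kv}
\dot\kappa=M\kappa-zc-\frac{\dot S}S\kappa,\qquad\frac{\dot v}v=\rho-\eta-(1-\gamma)\frac{\dot S}S
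\end{equation}
are bounded. Shift all functions by $t_m$. Along a subsequence, $(\kappa,v)$ converges uniformly on $[0,1]$ to some $(\kappa^\infty,v^\infty)$, and $D\to0$ a.e.

Fix a time at which $D\to0$, and a limit point of $(c,\omega)$ at that time. At this limit point $\omega_i>0$ for some $i$. By \eqref{eq:D} and Lemma~\ref{lem:key}-(ii) we have $c=c^i$, and then $\omega=e_i$, because the vectors $c^j$ are distinct. Since $c^i\in\R^n_{++}$, the price ratios have positive limits, so $\kappa^\infty=e_i$ at that time. By continuity of $\kappa^\infty$, the index $i$ is the same on all of $[0,1]$.

Consequently $c\to c^i$ a.e. By \eqref{eq:v}, $z$ converges a.e.\ to $z^\infty=(v^\infty)^{-1/\gamma}\pi_i/c^i_i$. Then $\eta\to z^\infty/\beta_i$ and $\dot S/S\to A_i-z^\infty$. From \eqref{eq:D} we get $A_i=A_{\max}$ and $\beta_i=\beta$, so $g_i=g^\star$. We now pass to the limit in the integrated form of \eqref{eq:kv}. The first equation gives $w_{ij}=z^\infty c^i_j$ for $j\ne i$, so $z^\infty$ and $v^\infty$ are constant. The second gives $z^\infty=\beta(\rho-(1-\gamma)(A_i-z^\infty))$, that is, $z^\infty=A_i-g^\star$ by \eqref{eq:G}.
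\end{proof}

\begin{lemma}\label{lem:tree}
Let $(h,y)$ be as in Definition~\ref{def:hub}. Every spanning tree on the locations admits positive weights and a balanced optimal path $\e^{gt}(k,c)$ with $(g,c)$ arbitrarily close to $(g_{h,y},\bar C(0))$.
\end{lemma}

\begin{proof}
Root the tree at $h$. For $j\ne h$, let $j^-$ be the parent of $j$, let $T_j$ be the subtree rooted at $j$, and let $\ell_j$ be its height. Put $k_h=1$ and $k_j=\varepsilon\ell_j$, so that for $\varepsilon>0$ capital vanishes exactly at the leaves. The unknowns are $(q,g)$ near $(\bar q(0),g_{h,y})$, with $c_i=\pi_iq_i^{-1/\gamma}$ and $r=\rho+\gamma g>A_{\max}$. Let $q_\circ$ be the common value of $\bar q_j(0)$, $j\ne h$, and let $n_i$ be the number of children of $i$. Define
\[
F_j=\sum_{l\in T_j}\big(c_l-(A_l-g)k_l\big),\qquad
H_j=\begin{cases}F_j(q_\circ-q_h)/(1-k_j),&j^-=h,\\[2pt]\big(H_{j^-}+(r-A_{j^-})q_{j^-}\big)/n_{j^-},&j^-\ne h.\end{cases}
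\]
Consider the system
\begin{gather*}
q_j=q_\circ\quad(j^-=h),\qquad q_j-q_{j^-}=(k_{j^-}-k_j)H_j/F_j\quad(j^-\ne h),\\
g-A_h+c_h+\sum_{j^-=h}F_j=0,\qquad\frac1{q_h}\sum_{j^-=h}H_j-r+A_h=0.
\end{gather*}
At $\varepsilon=0$ it is solved by the hub path. There the first line is a triangular system in $(q_j)_{j\ne h}$, with unit diagonal, which does not involve $(q_h,g)$. The Jacobian determinant of the second line in $(q_h,g)$ is $c_h/q_h+q_\circ q_h^{-2}\sum_{j\ne h}c_j>0$. The implicit function theorem gives a solution for small $\varepsilon>0$.

Give the link $\{j^-,j\}$ the weight $w_j=F_j/(k_{j^-}-k_j)>0$. Then $(M-g)k=c$ and $w_j(q_j-q_{j^-})=H_j$. Hence $(Mq)_i=rq_i$ at the root and at all vertices with children, while $(Mq)_j=A_jq_j-H_j<rq_j$ at the leaves. Corollary~\ref{cor:bgp} applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:global}}\label{app:global}
Since $h$ is leading, $g:=g_{h,y}>\ga$ for every $y\in(0,1)$. Let $\Pi$ be the orthogonal projection that replaces the coordinates $j\ne h$ by their mean. Then $M=M_0-\Lambda(n-1)(I-\Pi)$, where $M_0$ corresponds to $\Lambda=0$. We write the vectors in the range of $\Pi$ as $(x,\xi)$, where $x$ is the coordinate $h$ and $\xi$ is the common value of the others. Let $a$, $\varpi$, and $f$ be the means over $j\ne h$ of $A_j$, $\pi_j$, and $w_{hj}$. The matrix $M_1:=\Pi M_0\Pi$ acts by
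\[
M_1(x,\xi)=\big(A_hx-(n-1)f(x-\xi),\ a\xi+f(x-\xi)\big).
\]

\emph{Step 1: the limit problem.} We extend the hub path to $t<0$ as follows. Set $\bar q(t)=\e^{-tM_1}\bar q(0)\in\R^n_{++}$, let $\bar C$ be the plan with these prices, and let $\bar K=(x,\xi)$ solve $\dot{\bar K}=M_1\bar K-\Pi\bar C$. By the symmetry of $M_1$,
\begin{equation}\label{eq:Ybar}
\ip{\bar q(t)}{\bar K(t)}=\int_t^\infty\ip{\bar q}{\bar C}\dd s>0,\qquad t\in\R.
\end{equation}
We have $\xi(0)=\dot\xi(0)=0$. At $t=0-$ the consumptions $\bar C_j$, $j\ne h$, grow at the rate $(a-f(1-y^\gamma)-\rho)/\gamma<g$, so $\ddot\xi(0-)>0$. Let $(t_1,0)$ be the maximal interval on which $x,\xi>0$, and let $s_1$ be the supremum of $\xi/x$ on it. We claim that $s_1\ge1$, and that $s_1>1$ unless the locations are identical.

Suppose first that $t_1$ is finite. Consider the star with center $h$ whose leaves all have productivity $a$, welfare weight $\varpi^\gamma$, and link weight $f$. It is an $(h,y)$-hub network for these data. By Lemma~\ref{lem:loss} and \eqref{eq:Ybar}, $(\bar K,\Pi\bar C)$ is optimal on it from time $t_1$. If $\xi(t_1)=0$, uniqueness would force $\xi=0$ at all later times. Hence $x(t_1)=0<\xi(t_1)$ and $s_1=+\infty$.

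Suppose now that $t_1=-\infty$ and $s_1<+\infty$. Let $\lambda\in[a,A_h]$ be the largest eigenvalue of $M_1$ on the range of $\Pi$, and let $(b,b')$ be a positive eigenvector. Then $b\ge b'$, because $(\lambda-a)b'=f(b-b')$. Put $g'=(\lambda-\rho)/\gamma<\min\{g,\lambda\}$. As $t\to-\infty$, $\e^{\lambda t}\bar q$ tends to a positive multiple of $(b,b')$. So $\e^{-g't}\Pi\bar C$ tends to a positive vector $(c,c')$ with $c/\pi_h\le c'/\varpi$. By \eqref{eq:Ybar}, $\e^{-g't}\bar K$ is bounded on $(-\infty,0)$. A limit point $(x',\xi')$ of its averages over $(-T,0)$, as $T\to\infty$, satisfies
\[
(M_1-g')(x',\xi')=(c,c'),\qquad0\le\xi'\le s_1x',\qquad x'>0.
\]
Let $\ell$ be the linear form obtained by composing $M_1-g'$ with $(u,u')\mapsto u/\pi_h-u'/\varpi$. Then $\ell(x',\xi')\le0$, whereas
\[
\ell(1,0)=\frac{g-g'+(1-y)\bar C_h(0)}{\pi_h}>0,\qquad\ell(1,1)=\frac{A_h-g'}{\pi_h}-\frac{a-g'}\varpi\ge0.
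\]
The last inequality uses $A_h\ge a$, $A_h>g'$, and $\pi_h\le\varpi$, and it is strict unless the locations are identical. Hence $\xi'\ge x'$, strictly in the non-identical case. This proves the claim.

By \eqref{eq:k}, $\bar K$ is proportional to $\Pi k$ at some time in $(t_1,0)$. After a time shift and a scaling, we may assume that $\bar K(0)=\Pi k$, that $\bar K\ge0$ for $t\ge0$, and that $(\bar K,\bar C)$ is a multiple of the hub path from some time $T>0$ on. None of these objects depends on $\Lambda$.

\emph{Step 2: a lower bound for the value.} For a solution of the state equation, $K^\perp:=(I-\Pi)K$ satisfies
\begin{equation}\label{eq:perp}
\dot K^\perp=-\Lambda(n-1)K^\perp+(I-\Pi)(M_0K-C),\qquad\Pi\dot K=M_1\Pi K+\Pi M_0K^\perp-\Pi C.
\end{equation}
Take $C=(1-\varepsilon)\bar C$ with $\varepsilon\in(0,1)$. The state is bounded on $[0,T]$ uniformly in $\Lambda$, because $\e^{tM}$ has Euclidean operator norm at most $\e^{A_{\max}t}$. Then \eqref{eq:perp} gives, uniformly on $[0,T]$,
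\[
K(t)=(1-\varepsilon)\bar K(t)+\varepsilon\e^{tM_1}\Pi k+\e^{-\Lambda(n-1)t}(k-\Pi k)+O(1/\Lambda).
\]
For small $t$ and large $\Lambda$, this vector is close to the segment joining $k$ and $\Pi k$, which lies in $\R^n_{++}$. On the rest of $[0,T]$ it exceeds $(1-\varepsilon)\bar K(t)$ when $\Lambda$ is large. This inequality persists after $T$, because the hub path solves the state equation and $\e^{tM}$ preserves positivity. So the plan is admissible for large $\Lambda$. Letting $\varepsilon\to0$, we find that the optimal paths $(K^\Lambda,C^\Lambda)$ from $k$ satisfy $\liminf_{\Lambda\to\infty}J(C^\Lambda)\ge J(\bar C)$.

\emph{Step 3: conclusion.} The function $\bar\mu=-\dot{\bar q}-M_0\bar q$ does not depend on $\Lambda$. On $(0,T)$ it is bounded and $\Pi\bar\mu=0$. After $T$ it satisfies \eqref{eq:mubar} and $\bar\mu_h=0$. By \eqref{eq:budget}, $K^\Lambda$ and $C^\Lambda$ are bounded in $L^1(0,T)$. Hence \eqref{eq:perp} gives $\int_0^T|(K^\Lambda)^\perp|\dd t=O(1/\Lambda)$, and so $\int_0^T\ip{\bar\mu}{K^\Lambda}\dd t\to0$. Since $\ip{\bar q(0)}k=\bar Y$ by \eqref{eq:Ybar}, inequality \eqref{eq:loss} and Step 2 yield
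\[
\int_0^\infty B^\Lambda\dd t+\int_T^\infty\ip{\bar\mu}{K^\Lambda}\dd t\longrightarrow0.
\]
The second term shows that $\int_T^{T+1}P^\Lambda\dd t\to0$. By strict concavity, the first shows that $C^\Lambda\to\bar C$ in measure on $[T+1,T+2]$. By \eqref{eq:budget}, $S^\Lambda$ is then bounded away from zero on $[T,T+1]$, uniformly for large $\Lambda$. Thus, for large $\Lambda$, we have $P^\Lambda\le\varepsilon_0K^\Lambda_h$ at some time. Since $\varepsilon_0$ does not depend on $\Lambda$, Proposition~\ref{prop:local} concludes the proof. \qed

\end{document}
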